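\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Pop}{\mathcal{P}}

\title{What an unfinished discussion does to the wisdom of crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of social influence on the wisdom of a crowd is usually judged at consensus, although real discussions end earlier. This paper asks what the final social power guarantees about the rounds before consensus. We study the French-DeGroot model with a primitive influence matrix and independent unbiased estimates of unequal variances. Tian, Wang and Bullo introduced gap-consistency as a sufficient condition for the consensus to improve the wisdom. We prove that it prevents a loss at every round. For a population with non-uniform susceptibilities it is also necessary, once the guarantee is required of all democratic networks and all replicas of the population. In that setting we compute the worst transient variance exactly and show that directed rings approach it.

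We then compare unfinished discussions with finished ones. Let $\rho\ge1$ be the largest factor by which a consensus inflates the collective variance of a panel made of copies of the individuals, with their relative social powers unchanged. In a reversible system the inflation is at most $\rho$ at even rounds, and at all rounds if the self-weights are at least $1/2$. Without reversibility, it is at most $2\rho+2\sqrt{\rho^2-\rho}<4\rho$ at every round, and this function of $\rho$ is best possible. If only actual subgroups are admitted as panels, with worst factor $\hat\rho$, the inflation is at most $4\hat\rho+30\hat\rho^{2/3}$, and the constant $4$ is again optimal.
\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
A group that exchanges estimates of an unknown quantity gradually replaces the plain average of its initial estimates by a weighted one. The limiting weights are the social powers of its members. Tian, Wang and Bullo~\cite{TWB} studied when these weights reduce the variance of the collective estimate. One of their sufficient conditions, gap-consistency, asks that social power increase with accuracy, but at most proportionally. In democratic networks it becomes a condition on the individuals alone, called the strong PAP condition after the Parent\'e and Anderson-Parent\'e hypothesis that accurate people resist influence.

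These results describe the end of the process. Committees and Delphi panels usually stop before they agree, and the weights need not move directly from their initial to their final values. The variance trajectories plotted in~\cite{TWB} therefore raise two questions. Which populations can be stopped at any round without being worse off than if they had never talked? And how much worse can an unfinished discussion be than the worst finished one among the same kinds of people? This paper answers both in the worst case over networks and crowd sizes.

\paragraph*{Literature review}
The averaging model is due to French and DeGroot~\cite{DG}, and Golub and Jackson~\cite{GJ} characterized when its consensus is correct in large societies. Experiments with a few rounds of revision have found both harmful~\cite{LRSH} and beneficial~\cite{BBC} effects of influence. For heterogeneous individuals, work after~\cite{TWB} has studied strategic adaptation of self-weights~\cite{CFP} and optimal susceptibilities in the Friedkin-Johnsen model~\cite{TSFWJ}. Both papers evaluate limiting opinions.

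The closest work on finite horizons is that of Bullo, Fagnani and Franci~\cite{BFF}. For equal variances and group size tending to infinity, they showed that wisdom at finite times and wisdom at consensus do not imply each other. With equal variances, influence can never reduce the collective variance, so the question of improvement does not arise there. We allow unequal variances and bound the ratio to the initial variance, uniformly in time and group size.

Several of our tools come from other areas. Stochastic matrices with a prescribed stationary vector are the subject of relative majorization~\cite[Chapter~14]{MOA}, and our first bound combines convexity with the Hardy-Littlewood rearrangement inequality~\cite{HLP}. Our rings adapt Alpern's representation of stochastic matrices by circle rotations~\cite{Alp} to a random walk with prescribed holding rates. The idea that Markovian dynamics on many copies can imitate more general transitions appears in thermodynamics~\cite{COK}, with time-dependent protocols. Our argument for reversible systems is related to Rota's representation of even powers of a reversible kernel by conditional expectations~\cite{Rota}.

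\paragraph*{Contributions}
Throughout, the influence matrix is primitive and the initial estimates are independent and unbiased.

First, we show that a gap-consistent system never undermines the wisdom at any round. For each population we also find the supremum of the transient variance over all rounds, democratic networks and replicas, where a replica contains equally many independent copies of each individual.

Second, we show that two notions of~\cite{TWB} characterize finite-time guarantees exactly. Consider a population with non-uniform susceptibilities, together with all its replicas and all democratic networks. Stopping after any positive number of rounds always improves the wisdom if and only if the population is strong PAP. No round ever increases the variance if and only if it is maximal PAP.

Third, we bound transients by the worst consensus ratio $\rho$ of a panel of copies. In reversible systems, at even rounds or with self-weights at least $1/2$, the variance ratio is at most $\rho$. In general it is at most $2\rho+2\sqrt{\rho^2-\rho}$, and this is sharp for every $\rho\ge1$. The latter is our main result.

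Finally, we remove the copies from the comparison. The variance ratio is at most $4\hat\rho+30\hat\rho^{2/3}$, where $\hat\rho$ is the worst consensus ratio of an actual subgroup, and the constant $4$ cannot be lowered.

These results give reciprocity a role that is invisible at consensus. All democratic networks lead a given population to the same final estimate. Yet Example~\ref{ex:ten} gives a population whose consensus removes $15\%$ of the variance and whose replicas are never harmed by an undirected democratic network, while a directed ring can temporarily add $77\%$.

\paragraph*{Paper organization}
Section~\ref{S2} sets up the model. Section~\ref{S3} characterizes the populations that can be stopped safely. Section~\ref{S4} compares unfinished and finished discussions, and Section~\ref{S5} concludes. The lemmas are proved in the appendices.

\paragraph*{Notation}
We write $\one$ for the all-ones vector, $\e_i$ for the standard basis vectors, $[z]$ for the diagonal matrix with diagonal $z$, and $\Delta_n$ for the probability simplex. The indicator vector of a set $S$ is $\one_S$. Inequalities between vectors are entrywise.

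\section{Mathematical formulation of unfinished discussions}\label{S2}

\subsection{The collective variance at a finite round}

There are $n\ge2$ individuals. Their initial estimates $y_i(0)$ are independent, with common mean $\mu$ and variances $\sigma_i^2>0$. Put $s=\sum_i\sigma_i^2$. The estimates evolve by
\begin{equation}\label{eq:FD}
y(k+1)=Wy(k),
\end{equation}
where $W$ is row-stochastic and primitive. The social power $x\in\Delta_n$ is the positive vector with $x^\top W=x^\top$. Let $m(k)=(W^k)^\top\one$. The collective estimate is $y_\col(k)=\one^\top y(k)/n=m(k)^\top y(0)/n$, and its \emph{variance ratio} is
\[
R(k)=\frac{\Var[y_\col(k)]}{\Var[y_\col(0)]}=\frac1s\sum_{i=1}^n\sigma_i^2m_i(k)^2 .
\]
The wisdom is \emph{improved at round $k$} if $R(k)<1$ and \emph{undermined at round $k$} if $R(k)>1$. The definitions in~\cite{TWB} concern the limit $R(\infty)$.

A \emph{population} $\Pop$ is a list of variances $\sigma_i^2$ and susceptibilities $\gamma_i\in(0,1]$, with $\gamma\ne\one$. A \emph{democratic network} is an irreducible doubly-stochastic matrix $C$ with zero diagonal. It is \emph{undirected} if $C=C^\top$, and a \emph{directed ring} if $C$ is a cyclic permutation matrix. A population in such a network has the primitive influence matrix and social power
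\begin{equation}\label{eq:dem}
W=I-[\gamma]+[\gamma]C,\qquad x_i=\frac{1/\gamma_i}{\sum_j1/\gamma_j}.
\end{equation}
Whenever we speak of a population, $x$ is given by~\eqref{eq:dem}.

\begin{definition}[Consistency and PAP notions~\cite{TWB}]
Suppose that $x\neq\one/n$. System~\eqref{eq:FD} is
\begin{enumerate}
\item \emph{gap-consistent} if $\sigma_i^2\ge\sigma_j^2$ implies both $x_i\le x_j$ and $x_i\sigma_i^2\ge x_j\sigma_j^2$;
\item \emph{maximally consistent} if $x_i\sigma_i^2$ does not depend on $i$.
\end{enumerate}
A population with non-uniform susceptibilities is \emph{PAP} if $\sigma_i^2\ge\sigma_j^2$ implies $\gamma_i\ge\gamma_j$. It is \emph{strong PAP} if (i) holds, and \emph{maximal PAP} if (ii) holds.
\end{definition}

The excluded case $x=\one/n$ is trivial, since then $R(k)=1$ for all $k$.

The \emph{replica} $\Pop^N$ consists of $N$ copies of each member of $\Pop$. A copy has the variance and susceptibility of the original, and its own independent estimate. Replication changes neither $R(\infty)$ nor the three PAP properties.

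\subsection{Finished discussions of panels and subgroups}

Form a \emph{panel} with $a_i$ copies of individual $i$, give each copy social power proportional to $x_i$, and let the panel reach consensus. Its variance ratio is
\begin{equation}\label{eq:r}
r(a)=\frac{\big(\sum_ia_i\big)^2\,\sum_ia_ix_i^2\sigma_i^2}{\big(\sum_ia_ix_i\big)^2\,\sum_ia_i\sigma_i^2}.
\end{equation}
For a population, this is the consensus that the panel reaches in a democratic network of its own. Since $r$ is homogeneous of degree zero, we use~\eqref{eq:r} for all real $a\ge0$, $a\ne0$.

\begin{definition}[Worst finished discussions]
The ratios of the worst panel, the worst subgroup and the worst splitting are, respectively,
\[
\rho=\max_{a}r(a),\qquad
\hat\rho=\max_{\emptyset\ne S\subseteq\{1,\dots,n\}}r(\one_S),\qquad
R^\circ=\sup\frac1s\sum_q r(a^q)\sum_i a^q_i\sigma_i^2 .
\]
The supremum runs over finite families of nonzero vectors $a^q\ge0$ with $\sum_qa^q=\one$.
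\end{definition}

Thus $R^\circ$ describes a large crowd divided into isolated panels, each of which reaches its own consensus. Since $r(\e_i)=1$, both $\hat\rho$ and $R^\circ$ lie in $[1,\rho]$. Adding up the weights of the copies of each individual shows that $\rho$ and $R^\circ$ are unchanged by replication.

We will work with the variables
\[
f_i=1/x_i,\qquad g_i=x_i\sigma_i^2,
\]
which satisfy $x_ig_if_i^2=\sigma_i^2$. If $p\in\Delta_n$ is proportional to $(a_ix_i)_i$, then
\begin{equation}\label{eq:rp}
r(a)=\frac{(p^\top g)(p^\top f)^2}{\sum_ip_ig_if_i^2}.
\end{equation}
Every $p\in\Delta_n$ arises in this way.

\subsection{Connections between transients and couplings}

A \emph{coupling} is a nonnegative matrix $F$ with $F\one=F^\top\one=x$. Define
\[
J(F)=\frac1s\sum_{i,j}F_{ij}\,g_if_j^2,\qquad R^*=\max_FJ(F).
\]
We have $J([x])=1$. For $i\ne j$ and $\delta=\min\{x_i,x_j\}$, the coupling $F^{ij}=[x]-\delta(\e_i-\e_j)(\e_i-\e_j)^\top$ satisfies
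\begin{equation}\label{eq:swap}
J(F^{ij})=1-\frac\delta s\,(g_i-g_j)(f_i^2-f_j^2).
\end{equation}

\begin{lemma}[The rearrangement bound]\label{L:coupling}
For system~\eqref{eq:FD}:
\begin{enumerate}
\item the matrix $F=(W^k)^\top[x]$ is a coupling, $m(k)=Ff$, and
\begin{equation}\label{eq:CS}
\frac{m_i(k)^2}{x_i}\le\sum_jF_{ij}f_j^2\quad\text{for all } i,
\end{equation}
so that $R(k)\le J(F)\le R^*$;
\item if $f^\uparrow$ and $g^\uparrow$ are the quantile functions of $f$ and $g$ under the probability vector $x$, then
\begin{equation}\label{eq:Rstar}
R^*=\frac1s\int_0^1g^\uparrow(u)f^\uparrow(u)^2\,du;
\end{equation}
\item if $x\ne\one/n$, then $R^*=1$ if and only if the system is gap-consistent.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{A1}. By~\eqref{eq:Rstar}, $R^*$ is computed by sorting two lists and is unchanged by replication.

\section{The role of consistency in stopping safely}\label{S3}

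\subsection{Guarantees at every round}

\begin{theorem}[Consistent systems can be stopped at any round]\label{T:safe}
Consider system~\eqref{eq:FD} with $x\ne\one/n$.
\begin{enumerate}
\item If it is gap-consistent, then $R(k)\le1$ for all $k$. If moreover $W_{ii}>0$ for every $i$ of maximal social power, as is always the case in~\eqref{eq:dem}, then $R(k)<1$ for all $k\ge1$.
\item If it is maximally consistent, then $R(k)$ is nonincreasing.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi(k)=\sum_im_i(k)^2/x_i$. Since $m(k+1)=W^\top m(k)$ and $\sum_jW_{ji}x_j=x_i$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:chi}
\frac{m_i(k+1)^2}{x_i}\le\sum_jW_{ji}\frac{m_j(k)^2}{x_j}.
\end{equation}
Summing over $i$ yields $\chi(k+1)\le\chi(k)$, the classical contraction of the $\chi^2$-divergence. Under maximal consistency $R$ is a constant multiple of $\chi$, which proves (ii).

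Regarding (i), Lemma~\ref{L:coupling} gives $R(k)\le R^*=1$. By irreducibility there are $i$ of maximal social power and $j$ with $x_j<x_i$ such that $W_{ji}>0$. If also $W_{ii}>0$, then~\eqref{eq:chi} is strict for this $i$ at $k=0$. Hence $\chi(k)<\chi(0)$ for $k\ge1$. On the other hand, $R(k)=1$ would force equality in~\eqref{eq:CS} for every index, and summing would give $\chi(k)=\sum_jx_jf_j^2=\chi(0)$. So $R(k)<1$. In~\eqref{eq:dem}, an individual of maximal social power has minimal susceptibility, and thus $W_{ii}=1-\gamma_i>0$.
\end{proof}

\subsection{The effects of directed rings}

The bound $R^*$ ignores that $W^k$ is a power of a single matrix with prescribed diagonal. It also ignores the loss in~\eqref{eq:CS}. The next lemma shows that neither matters in a large crowd.

\begin{lemma}[Directed rings realize every coupling]\label{L:ring}
Let $\Pop$ be a population and $F$ a coupling. For all large $N$ there are a directed ring on $\Pop^N$ and rounds $0<k_N<k_N'$ such that
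\[
R(k_N)\to J(F)\quad\text{and}\quad R(k_N')\to1\qquad\text{as }N\to\infty .
\]
\end{lemma}

The proof is in Appendix~\ref{A2}.

\begin{theorem}[Exact finite-time meaning of the PAP notions]\label{T:exact}
Let $\Pop$ be a population with non-uniform susceptibilities. Consider all replicas of $\Pop$ in all democratic networks.
\begin{enumerate}
\item The supremum of $R(k)$ over these systems and all rounds equals $R^*$.
\item All these systems improve the wisdom at every round $k\ge1$ if and only if $\Pop$ is strong PAP. Otherwise, every sufficiently large replica has a directed ring that undermines the wisdom at some round.
\item The sequence $R(k)$ is nonincreasing for all these systems if and only if $\Pop$ is maximal PAP.
\end{enumerate}
\end{theorem}

\begin{proof}
Regarding (i), Lemma~\ref{L:coupling} gives the upper bound, and Lemma~\ref{L:ring} with a maximizing $F$ gives the lower bound.

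Regarding (ii), sufficiency is Theorem~\ref{T:safe}(i). If $\Pop$ is not strong PAP, then $R^*>1$ by Lemma~\ref{L:coupling}(iii). The rings just used then have $R(k_N)>1$ for all large $N$.

Regarding (iii), sufficiency is Theorem~\ref{T:safe}(ii). If $\Pop$ is not maximal PAP, then neither $f$ nor $g$ is constant. There is then a pair that differs in both coordinates. Indeed, take $f_i\ne f_j$; if $g_i=g_j$, any $l$ with $g_l\ne g_i$ forms such a pair with $i$ or with $j$. By~\eqref{eq:swap}, some coupling has $J(F)\ne1$. Apply Lemma~\ref{L:ring} to it. For large $N$, we get $R(k_N)>R(0)$ if $J(F)>1$, and $R(k_N')>R(k_N)$ if $J(F)<1$.
\end{proof}

At consensus, the strong PAP condition is only sufficient, because a harmful pair of individuals can be offset by the others. Theorem~\ref{T:exact} shows that such compensation cannot be relied upon during the discussion. A single pair in which the less susceptible individual has the larger value of $\sigma_i^2/\gamma_i$ is enough to harm a large replica.

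\section{The role of reciprocity in the loss from stopping early}\label{S4}

\subsection{Reversible influence systems}

System~\eqref{eq:FD} is \emph{reversible} if $[x]W$ is symmetric. This includes every population in an undirected democratic network.

\begin{theorem}[Reversible transients are no worse than splitting the crowd]\label{T:rev}
\leavevmode
\begin{enumerate}
\item Let system~\eqref{eq:FD} be reversible. If $k$ is even, or if $W_{ii}\ge1/2$ for all $i$, then $R(k)\le R^\circ\le\rho$.
\item For every population, the supremum of $R(k)$ over its replicas, undirected democratic networks and even rounds equals $R^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regarding (i), let $F=(W^k)^\top[x]$. By reversibility, $F=(W^l)^\top D\,W^l$, where $D=[x]$ if $k=2l$ and $D=[x]W$ if $k=2l+1$. We have $[x]=\sum_ix_i\e_i\e_i^\top$ and the standard decomposition
\[
[x]W=\sum_{i<j}x_iW_{ij}(\e_i+\e_j)(\e_i+\e_j)^\top+\sum_ix_i(2W_{ii}-1)\e_i\e_i^\top .
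\]
Under either hypothesis it follows that $F=\sum_q\alpha_q\,p^q(p^q)^\top$ for finitely many $\alpha_q>0$ and $p^q\in\Delta_n$. The row sums give $\sum_q\alpha_qp^q=x$, so the vectors with entries $a_i^q=\alpha_qp_i^q/x_i$ sum to $\one$. From $m(k)=Ff$ and the Cauchy-Schwarz inequality,
\[
\frac{m_i(k)^2}{x_i}\le\sum_q\alpha_qp_i^q\,\big(f^\top p^q\big)^2 .
\]
Multiply by $g_i$, sum over $i$, and use~\eqref{eq:rp}:
\[
sR(k)\le\sum_q\alpha_q\,(g^\top p^q)(f^\top p^q)^2=\sum_qr(a^q)\sum_ia_i^q\sigma_i^2\le sR^\circ .
\]

Regarding (ii), the upper bound follows from (i). Fix a family $(a^q)$ with sum $\one$. For large $N$, partition $\Pop^N$ into panels of at least three members, the $q$th having $Na_i^q+O(1)$ copies of $i$. Let $C_0$ join the members of each panel by a complete graph with equal weights. Under $C_0$ each panel reaches its own consensus, so
\[
\lim_{N\to\infty}\lim_{k\to\infty}R(k)=\frac1s\sum_qr(a^q)\sum_ia^q_i\sigma_i^2 .
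\]
Fix a large $N$ and then a large even $k$. Let $C_1$ be the complete network with equal weights on $\Pop^N$. For $0<\varepsilon<1$, the matrix $(1-\varepsilon)C_0+\varepsilon C_1$ is an undirected democratic network, and $R(k)$ is continuous at $\varepsilon=0$. This proves the lower bound.
\end{proof}

The hypothesis on odd rounds cannot simply be dropped. For $\sigma^2=(2,3)$ and $\gamma=(1/2,1)$ we have
\[
r(a)=1-\frac{a_1^2a_2}{(2a_1+a_2)^2(2a_1+3a_2)},
\]
so $\rho=1$, whereas $R(1)=21/20$.

\begin{example}[Reciprocity matters before consensus]\label{ex:ten}
Take one individual with $(\sigma^2,\gamma)=(1,0.05)$ and nine with $(5,0.45)$. This population is PAP but not strong PAP. A panel with $a$ members of the first kind and $b$ of the second has ratio
\[
1-\frac{256a^2b}{(9a+b)^2(a+5b)} .
\]
Hence $\rho=1$ and $R(\infty)=175/207\approx0.85$. By Theorem~\ref{T:rev}, no undirected democratic network undermines the wisdom of any replica at any round. However, \eqref{eq:Rstar} gives $R^*=367/207\approx1.77$, and directed rings approach this value.
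\end{example}

\begin{example}[A hierarchy gives no protection before consensus]
Another sufficient condition in~\cite[Section~5]{TWB} reads as follows. Suppose that a PAP population has ascending variances with $j^{-2}\sum_{i\le j}\sigma_i^2<n^{-2}s$ for all $j<n$. Then $R(\infty)<1$ in every democratic network.

Let $n=2h\ge8$, $\sigma_i^2=i^2$ and $\gamma_i=\delta^{n-i}/2$ with $0<\delta<1$. The condition holds, because $j^{-2}\sum_{i\le j}i^2=(2j+3+1/j)/6$ is increasing. Now isolate $\{h,\dots,n\}$ from the others. As $\delta\to0$, the consensus of this subgroup puts all its weight on individual $h$. The subgroup then contributes $h^2(h+1)^2/s>3n/16$ to the variance ratio. For small $\delta$, the perturbation in the last proof therefore gives an undirected democratic network on the $n$ individuals themselves with $R(k)>3n/16$ at some round.
\end{example}

\subsection{General influence systems}

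Example~\ref{ex:ten} shows that $R(k)$ can exceed $\rho$ without reciprocity. The next theorem determines by how much.

\begin{theorem}[Sharp comparison of unfinished and finished discussions]\label{T:main}
Let $\Phi(\rho)=2\rho+2\sqrt{\rho^2-\rho}$.
\begin{enumerate}
\item For every system~\eqref{eq:FD} and every round $k$,
\[
R(k)\le R^*\le\Phi(\rho)<4\rho .
\]
\item For all $\rho_0\ge1$ and $\varepsilon>0$ there is a PAP population in a directed ring, with all self-weights at least $1/2$, such that $|\rho-\rho_0|<\varepsilon$ and $R(k)>\Phi(\rho_0)-\varepsilon$ for some $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regarding (i), fix $\beta>1$ with $(\beta+1)^2/(4\beta)\ge\rho$. The infimum of $\beta+1$ over such $\beta$ is $\Phi(\rho)$, so it suffices to prove $R^*\le\beta+1$.

First, we use panels with two kinds of members to show that
\begin{equation}\label{eq:pair}
(g_l-g_i)(f_i^2-\beta f_l^2)\le\beta g_if_i^2\qquad\text{whenever } g_l>g_i .
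\end{equation}
Put $u=g_l/g_i>1$ and $t=f_l/f_i$. We may assume $\beta t^2<1$, since otherwise the left side is nonpositive. Let $\theta=(\beta+1)/(2\beta)$. Then $\beta\theta^2\ge\rho\ge1$, so $t<\theta<1$. Take
\[
p=\frac{(1-\theta)\e_l+(\theta-t)\e_i}{1-t}\in\Delta_n,\qquad\text{for which}\qquad p^\top f=\theta f_i .
\]
The ratio~\eqref{eq:rp} is at most $\beta\theta^2$, which means that
\[
(1-\theta)u+(\theta-t)\le\beta\big((1-\theta)ut^2+\theta-t\big).
\]
Since $1-\theta=(\beta-1)/(2\beta)$, this rearranges to
\[
u(1-\beta t^2)\le2\beta(\theta-t)=\beta+1-2\beta t.
\]
Therefore $(u-1)(1-\beta t^2)\le\beta(1-t)^2\le\beta$, which is~\eqref{eq:pair}.

Next, we construct a dual potential for the transport problem that defines $R^*$. For $v\ge0$ let
\[
\phi(v)=\max\Big\{0,\ \max_l\,g_l(v-\beta f_l^2)\Big\}.
\]
We claim that for every $i$ and every $v\ge0$,
\begin{equation}\label{eq:dual}
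g_iv-\phi(v)+\phi(f_i^2)\le(\beta+1)g_if_i^2 .
\end{equation}
If $\phi(f_i^2)\le g_if_i^2$, this follows from $\phi(v)\ge g_i(v-\beta f_i^2)$. Otherwise $\phi(f_i^2)=g_l(f_i^2-\beta f_l^2)>g_if_i^2$ for some $l$, and necessarily $g_l>g_i$. Because $\phi\ge0$,
\[
\phi(v)\ge\frac{g_i}{g_l}\phi(v)\ge g_i(v-\beta f_l^2).
\]
The left side of~\eqref{eq:dual} is then at most
\[
\beta g_if_l^2+g_l(f_i^2-\beta f_l^2)=g_if_i^2+(g_l-g_i)(f_i^2-\beta f_l^2),
\]
and~\eqref{eq:pair} proves the claim.

Now let $F$ be any coupling. Put $v=f_j^2$ in~\eqref{eq:dual}, multiply by $F_{ij}$ and sum. The terms containing $\phi$ cancel because the two marginals of $F$ agree. We obtain $J(F)\le\beta+1$, as required.

Regarding (ii), let $L=\Phi(\rho_0)\ge2$, so that $L^2/(4(L-1))=\rho_0$. For an integer $M>L$ put $t=1/M$. Take one individual with $(\sigma^2,\gamma)=(Lt,t/2)$ and $M$ individuals with $(1,1/2)$. This population is PAP, and each of its two classes has total social power $1/2$. Up to rescaling $f$ and $g$, the classes have $(f,g)=(t,L)$ and $(1,1)$. By~\eqref{eq:Rstar},
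\[
R^*=\frac{L+t^2}{Lt^2+1}\to L\qquad\text{as }t\to0 .
\]
If $p$ gives total weight $w$ to the second class, then~\eqref{eq:rp} equals
\[
r_t(w)=\frac{\big(L(1-w)+w\big)\big((1-w)t+w\big)^2}{L(1-w)t^2+w}.
\]
For $w\le\sqrt t$, the Cauchy-Schwarz inequality gives
\[
r_t(w)\le\big(L(1-w)+w\big)\big((1-w)/L+w\big)=1+O(\sqrt t).
\]
For $w\ge\sqrt t$, we have $r_t(w)=w(L-(L-1)w)+O(\sqrt t)$ uniformly. This quadratic attains its maximum $\rho_0$ at $w=L/(2L-2)\in(1/2,1]$. Hence $\rho\to\rho_0$ as $t\to0$. Fix a large $M$ and apply Lemma~\ref{L:ring} with a maximizing coupling. Replication does not change $\rho$, so a large replica has the required properties.
\end{proof}

The bound depends on neither the size of the crowd, the network nor the round. For instance, suppose that no panel is harmed by its consensus, so that $\rho=1$. Then stopping early can at most double the initial collective variance, and the factor $2$ cannot be lowered in the limit $\rho\to1$.

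\subsection{Comparison with actual subgroups}

The panel that attains $\rho$ may need more copies of an individual than the crowd contains, so $\hat\rho$ is a more demanding benchmark. We now show that the factor $4$ persists. The idea is to match each individual of large transient weight with followers who do not have large weight themselves. Each person's variance is then counted only once.

\begin{lemma}[Assigning followers]\label{L:followers}
Fix $k$ and a real number $M>2$, and write $m=m(k)$. Let $H=\{i\mid m_i>M\}$ and let $K$ be its complement. There are numbers $Z_{il}\ge0$, for $i\in H$ and $l\in K$, such that
\[
\sum_{i\in H}Z_{il}\le1,\qquad
\sum_{l\in K}Z_{il}=\Big(1-\frac1M\Big)m_i,\qquad
\sum_{l\in K}Z_{il}x_l\le\Big(1-\frac1M\Big)x_i .
\]
\end{lemma}

The proof is in Appendix~\ref{A3}.

\begin{theorem}[A bad transient implies a bad subgroup]\label{T:sub}
For every system~\eqref{eq:FD} and every round $k$,
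\[
R(k)\le4\hat\rho+30\hat\rho^{2/3}.
\]
No bound of the form $c\hat\rho+o(\hat\rho)$ with $c<4$ holds, even for PAP populations in directed rings.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{L:followers}. Fix $i\in H$ and put $c_i=\sum_lZ_{il}\sigma_l^2$. Maximize $\sum_lz_l$ over $z\in[0,1]^K$ subject to
\[
\sum_lz_lx_l\le(1-1/M)x_i,\qquad\sum_lz_l\sigma_l^2\le c_i .
\]
The $i$th row of $Z$ is feasible, so the optimum is at least $(1-1/M)m_i$. An optimal vertex $z$ has at most two fractional coordinates. The subgroup $S=\{i\}\cup\{l\mid z_l=1\}$ therefore satisfies
\[
|S|\ge\Big(1-\frac1M\Big)m_i-1\ge\Big(1-\frac2M\Big)m_i,\qquad
\sum_{j\in S}x_j\le\Big(2-\frac1M\Big)x_i,\qquad
\sum_{j\in S}\sigma_j^2\le\sigma_i^2+c_i .
\]
Using also $\sum_{j\in S}x_j^2\sigma_j^2\ge x_i^2\sigma_i^2$ in~\eqref{eq:r}, we find
\[
\hat\rho\ge r(\one_S)\ge\Big(\frac{M-2}{2M-1}\Big)^2\frac{\sigma_i^2m_i^2}{\sigma_i^2+c_i}.
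\]
The columns of $Z$ sum to at most $1$, so $\sum_{i\in H}(\sigma_i^2+c_i)\le s$. The individuals in $K$ contribute at most $M^2$ to $R(k)$. Hence
\[
R(k)\le\Big(2+\frac3{M-2}\Big)^2\hat\rho+M^2 .
\]
For $M=2+\hat\rho^{1/3}$, the right side is $4\hat\rho+13\hat\rho^{2/3}+13\hat\rho^{1/3}+4$. Since $\hat\rho\ge1$, the bound follows.

For optimality, apply Theorem~\ref{T:main}(ii) with $\varepsilon=1$. Since $\Phi(\rho_0)\ge4\rho_0-2$ and $\hat\rho\le\rho<\rho_0+1$, we obtain $R(k)>4\rho_0-3>4\hat\rho-7$. By the upper bound just proved, $\hat\rho\to\infty$ as $\rho_0\to\infty$.
\end{proof}

\begin{remark}[Changing networks]
The bound $R(k)\le1$ in Theorem~\ref{T:safe}(i) and the upper bounds in Theorems~\ref{T:main} and~\ref{T:sub} use only that $V=W^k$ is row-stochastic with $x^\top V=x^\top$. They therefore remain valid when a fixed population meets in a different democratic network at each round, provided the sequence of networks is chosen in advance.
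\end{remark}

\section{Conclusions}\label{S5}

The final social power controls the whole variance trajectory of the French-DeGroot model. Over all replicas and democratic networks, and for non-uniform susceptibilities, the strong PAP condition is exactly what makes every stopping round safe. The maximal PAP condition is exactly what makes every further round harmless. When losses do occur, they are bounded by those of finished panels: by $\rho$ in reversible systems at even rounds or with self-weights at least $1/2$, and by the sharp function $2\rho+2\sqrt{\rho^2-\rho}$ in general.

Our necessity and sharpness results use large replicas and long discussions. They do not determine the exact worst case for a prescribed crowd size or number of rounds. We also do not know whether the term $30\hat\rho^{2/3}$ in Theorem~\ref{T:sub} can be removed.

\appendix

\section{Proof of Lemma~\ref{L:coupling}}\label{A1}

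Regarding (i), the entries $F_{ij}=(W^k)_{ji}x_j$ have row sums $x_i$ by stationarity, and column sums $x_j$ because $W^k$ is row-stochastic. Also $(Ff)_i=\sum_j(W^k)_{ji}=m_i(k)$. The Cauchy-Schwarz inequality gives~\eqref{eq:CS}. Multiplying~\eqref{eq:CS} by $g_i$ and summing gives $R(k)\le J(F)$.

Regarding (ii), let $A_u=\{i\mid g_i>u\}$ and $B_v=\{j\mid f_j^2>v\}$, and write $x(A)=\sum_{i\in A}x_i$. Every coupling satisfies
\begin{equation}\label{eq:layer}
sJ(F)=\int_0^\infty\!\!\int_0^\infty\sum_{i\in A_u,\,j\in B_v}F_{ij}\,du\,dv
\le\int_0^\infty\!\!\int_0^\infty\min\{x(A_u),x(B_v)\}\,du\,dv .
\end{equation}
Partition $[0,1]$ into intervals of lengths $x_i$ twice, first in increasing order of $g$ and then in increasing order of $f$. Let $F_{ij}$ be the length of the overlap of interval $i$ of the first partition with interval $j$ of the second. This coupling attains equality in~\eqref{eq:layer}, and its value is~\eqref{eq:Rstar}.

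Regarding (iii), consider the condition
\begin{equation}\label{eq:order}
x_i>x_j\ \Longrightarrow\ g_i\le g_j\qquad\text{for all }i,j.
\end{equation}
If it holds, then for all $u,v$ one of $A_u$ and $B_v$ contains the other. So $[x]$ attains equality in~\eqref{eq:layer}, and $R^*=1$. If it fails, then~\eqref{eq:swap} gives $R^*>1$.

It remains to identify~\eqref{eq:order} with gap-consistency. In a gap-consistent system, $x_i>x_j$ forces $\sigma_i^2<\sigma_j^2$, and hence $g_i\le g_j$. Conversely, assume~\eqref{eq:order} and let $\sigma_i^2\ge\sigma_j^2$. Then $x_i>x_j$ would give $g_i>g_j$, so $x_i\le x_j$. If $x_i<x_j$, then $g_i\ge g_j$ by~\eqref{eq:order}. If $x_i=x_j$, then $g_i\ge g_j$ directly. \qed

\section{Proof of Lemma~\ref{L:ring}}\label{A2}

Let $T=N\sum_i1/\gamma_i$, so that $x_i\gamma_iT=N$. Put
\[
k=k_N=\lfloor N^{2/3}\rfloor,\qquad k'=k'_N=\lfloor T\rfloor,\qquad d=N^{3/5}.
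\]
All implied constants depend only on $\Pop$ and $F$.

\emph{The ring.} The row and column sums of $F$ agree. Hence $F=\sum_c\alpha_cE^c$, where $\alpha_c>0$ and $E^c$ is the adjacency matrix of a simple directed cycle $c$, possibly a loop. Note that $\sum_{c\ni i}\alpha_c=x_i$.

A \emph{block of type $i$} is a row of $\lfloor k\gamma_i\rfloor$ copies of $i$. For each cycle $c=(i_1,\dots,i_l)$, form a \emph{segment} by lining up blocks of types $i_1,\dots,i_l$ and repeating this pattern $\lfloor\alpha_cT/k\rfloor$ times. Together the segments use at most $N$, and at least $N-o(N)$, copies of each individual. Concatenate the segments, append the unused copies, and close the row into a circle. Label its members consecutively by $v$ modulo $nN$, and set $C_{v,v-1}=1$.

\emph{A random walk of unit speed.} In this ring,
\[
m_v(t+1)=(1-\gamma_v)m_v(t)+\gamma_{v+1}m_{v+1}(t).
\]
Thus $h_v(t)=\gamma_vm_v(t)$ satisfies $h_v(t+1)=(1-\gamma_v)h_v(t)+\gamma_vh_{v+1}(t)$, with $h_v(0)=\gamma_v$. Let $X_t$ be the walk that moves from $v$ to $v+1$ with probability $\gamma_v$ and otherwise stays. Then
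\begin{equation}\label{eq:walk}
m_v(t)=\mathbb{E}[\gamma_{X_t}\mid X_0=v]/\gamma_v .
\end{equation}
In particular, the weights $m_v(t)$ are uniformly bounded.

Give member $v$ an arc of length $1/\gamma_v$. The circle then has length $T$, and each block has length $k-O(1)$. Place the walker at the initial point of its current arc, and let $D_t$ be the distance it has travelled by time $t$. Each increment of $D_t$ is bounded and has conditional mean $1$. Therefore $D_t-t$ is a martingale with variance $O(t)$. By Chebyshev's inequality, uniformly in the starting point and in $t\le T$,
\begin{equation}\label{eq:cheb}
\mathbb{P}\big[\,|D_t-t|>d\,\big]=O(T/d^2)=o(1).
\end{equation}

\emph{The variance ratio.} Call $v$ \emph{regular} if it lies in a block that is not the last of its segment, and its arc is at distance more than $2d$ from both ends of that block. There are $O(N/k)$ blocks and $O(1)$ segments. So all but $O(dN/k+k)+o(N)=o(N)$ members are regular.

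Let $v$ be a regular member of type $i$, and let the next block have type $j$. By~\eqref{eq:cheb}, with probability $1-o(1)$ the walk from $v$ is in the next block at time $k$, and back in the block of $v$ at time $k'$. By~\eqref{eq:walk}, uniformly over such $v$,
\[
m_v(k)=\gamma_j/\gamma_i+o(1)=x_if_j+o(1),\qquad m_v(k')=1+o(1).
\]
The number of regular members with this pair $(i,j)$ is $F_{ij}\gamma_iT+o(N)=NF_{ij}/x_i+o(N)$. Consequently,
\[
R(k)=\frac1{Ns}\sum_{i,j}\frac{NF_{ij}}{x_i}\,\sigma_i^2x_i^2f_j^2+o(1)=J(F)+o(1),
\]
and $R(k')=1+o(1)$. \qed

\section{Proof of Lemma~\ref{L:followers}}\label{A3}

We may assume $H\ne\emptyset$. Since $\sum_im_i=n$, also $K\ne\emptyset$. For $i\in H$ and all $j$, put $Q_{ij}=(W^k)_{ji}/m_i$. Let $A$ and $B$ be the submatrices of $Q$ with columns in $H$ and in $K$, respectively. Subscripts $H$ and $K$ denote restrictions of vectors. Put $b_i=x_i/m_i$ for $i\in H$, and note that $b\le x_H$. The definition of $m$, the stationarity of $x$ and the row-stochasticity of $W^k$ give, in turn,
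\[
A\one+B\one=\one,\qquad Ax_H+Bx_K=b,\qquad m_H^\top Q\le\one^\top .
\]
The last relation implies $m_H^\top A\le m_H^\top/M$. Hence $(I-A)^{-1}=\sum_{t\ge0}A^t$ exists and is nonnegative, and
\[
m_H^\top(I-A)^{-1}\le\frac M{M-1}\,m_H^\top.
\]

Let $U=(I-A)^{-1}B$. From $B\one=(I-A)\one$ we get $U\one=\one$. From $Bx_K=b-Ax_H\le(I-A)b$ we get $Ux_K\le b$. Finally,
\[
m_H^\top U\le\frac M{M-1}\,m_H^\top B\le\frac M{M-1}\,\one^\top .
\]
The numbers $Z_{il}=(1-1/M)\,m_iU_{il}$ therefore have the three required properties. \qed

\end{document}
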